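\documentclass[oneside,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{de}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\ci}{\mathcal{I}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\cz}{\mathcal{Z}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\Tr}{Tr}
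\DeclareMathOperator{\ord}{ord}

\title{On the List Size of Random $\mathbb{F}_{q^m}$-Linear Sum-Rank Metric Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random $\F_q$-linear sum-rank metric code whose rate lies $\epsilon$ below the list-decoding capacity has list size $O(1/\epsilon)$. Liu, Baumeister and Wachter-Zeh asked whether random $\F_{q^m}$-linear codes can have polynomial list size. We answer this question for blocks of size $m\times\eta$, where the ratio $b=\eta/m\le1$ and the error fraction $\rho$ are fixed, $\epsilon$ is small, and $m$ is large in terms of these parameters. Put $\rho_b=1$ for $b\le1/2$ and $\rho_b=(1-\sqrt{2b-1})/(2b)$ otherwise. For $\rho<\rho_b$, the list size is with high probability
\[(1/\epsilon)^{\Theta(\log q)},\]
uniformly in $q$ and in the number of blocks. For fixed $q$ it is therefore polynomial in $1/\epsilon$, although the field of linearity is arbitrarily large. The bound $O(1/\epsilon)$, however, is false: for every $q$ it fails when $m$ has a suitable divisor, and for large $q$ it fails for all large $m$. For $\rho>\rho_b$ and sufficiently many blocks, the list size near capacity is exponential in $m$, and we determine the rate below which it becomes bounded.
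\end{abstract}

\section{Introduction}
A code is \emph{list-decodable} \cite{Eli57,Woz58} if every ball of a given radius contains only a few codewords. For an error fraction $\rho$, the supremum of the rates at which this is possible is the \emph{list-decoding capacity}. Once the capacity is known, the main question about a family of codes is how fast its list size grows as the gap $\epsilon$ to capacity tends to zero.

In the sum-rank metric \cite{NU10}, a word of $\F_{q^m}^n$ consists of $\ell$ blocks of length $\eta$, and the $\F_q$-ranks of the blocks are added up. For large blocks with ratio $b=\eta/m\le1$, Liu, Baumeister and Wachter-Zeh \cite{LBW25} found the capacity to be $1-\kappa_b(\rho)$, where
\[\kappa_b(\rho):=\rho+b\rho-b\rho^2,\]
and obtained list size $O(1/\epsilon)$ for random $\F_q$-linear codes. Many codes of interest, such as Gabidulin codes, linearized Reed--Solomon codes and the random codes of rank-based cryptography, are linear over the large field $\F_{q^m}$. The problem left open in \cite[Section 5]{LBW25} is whether random $\F_{q^m}$-linear codes can have polynomial list size. That paper points to \cite{Res20} for the expectation that they cannot, even for $\ell=1$.

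\subsection{Related Works}
\begin{enumerate}
\item \emph{Random $\F_q$-linear codes.} In the Hamming metric, the argument of Zyablov and Pinsker \cite{ZP81} gives list size $q^{O(1/\epsilon)}$. Guruswami, H{\aa}stad and Kopparty \cite{GHK10} reduced it to $O_{q,\rho}(1/\epsilon)$, and the leading constant is now known \cite{YZ26a,Sil26}. The exponential and the linear bound were carried over to the rank metric by Ding \cite{Din14} and by Guruswami and Resch \cite{GR17}, respectively, and to the sum-rank metric in \cite{LBW25}.
\item \emph{Upper bounds for $\F_{q^m}$-linear codes.} Random codes of this kind almost attain the Gilbert--Varshamov bound \cite{OPB21}, but the Zyablov--Pinsker argument only bounds their lists by $q^{O(m/\epsilon)}$. Guo, Xing, Yuan and Zhang \cite{GXYZ24,GXYZ25} proved that random Gabidulin codes of rate $R$ over large base fields have list size $O(1/\epsilon)$ at radius $1-R-\epsilon$. Yuan and Zhu \cite{YZ26b} extended this to every $q$, with $m=O(n/\epsilon^2)$. In these results $b$ tends to zero with $\epsilon$, so they do not approach capacity at a fixed ratio $b$.
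\item \emph{Lower bounds.} Exponentially large lists are known for Gabidulin codes \cite{Wac13,RW15} and linearized Reed--Solomon codes \cite{PR21}. These results use the algebraic structure of the codes or a volume argument. In the Hamming metric, subfields force large lists in the list recovery of random linear codes \cite{GLM22}.
\end{enumerate}

\subsection{Contributions and Organization}
All our results concern fixed $b$ and $\rho$, small $\epsilon$ and large $m$. Theorem~\ref{th:main} shows that below a critical error fraction $\rho_b$, which is no restriction when $b\le1/2$, the list size at gap $\epsilon$ is $(1/\epsilon)^{\Theta(\log q)}$. Thus the list size is polynomial in $1/\epsilon$, and its exponent is determined up to a factor depending only on $b$ and $\rho$. Theorem~\ref{th:lower} gives the lower bound, and shows that the $O(1/\epsilon)$ theorems of \cite{GR17,LBW25} do not extend to $\F_{q^m}$-linear codes for any $q$, $b$ or $\rho$. Both theorems include the rank metric. Theorem~\ref{th:beyond} shows that $\rho_b$ cannot be increased when there are many blocks.

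The difficulty in the upper bound is that a single $\F_{q^m}$-line has $q^m$ points. Our main tool is a rigidity lemma (Lemma~\ref{lem:rigid}). Roughly, it says that once an affine space of bounded dimension contains $q^{C\log(1/\epsilon)}$ words of low rank, a few of their row supports nearly determine the space they span, apart from a part common to these supports. Its proof uses $O(\log(1/\epsilon))$ Frobenius conjugates and a potential function modelled on the Harder--Narasimhan filtration \cite{HN75}. The row supports are then counted with almost invariant subspaces, a standard device from the theory of amenable algebras \cite{Ele03}. The lower bounds use a form of Green's hyperplane restriction theorem \cite{Gre89} and duals of BCH codes.

Section~\ref{sec:pre} contains the background, and Section~\ref{sec:tools} introduces two kinds of configurations, frames and pencils. The lemmas of these two sections are proved in the Appendix. The main results are stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:out} lists open questions.

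\section{Preliminaries}\label{sec:pre}
We write $\K:=\F_q$, $\F:=\F_{q^m}$ and $[i:j]:=\{i,\ldots,j\}$. For a subspace $\ct\le\K^u$, its $\F$-span in $\F^u$ is $\F\ct$. Dimensions of $\K$-spaces are taken over $\K$, and those of $\F$-spaces over $\F$. We use two elementary facts.
\begin{itemize}
\item[(F1)] An $\F$-subspace of $\F^u$ has the form $\F\ct$ if and only if it is stable under the coordinatewise Frobenius map $x\mapsto x^q$. This is seen from its reduced echelon basis.
\item[(F2)] Let $f$ be a submodular function on subspaces, such as $\cn\mapsto\dim(\cn+\ct)-\mu\dim\cn$ or an average of such functions. The sum of two minimizers of $f$ is a minimizer. Hence $f$ has a unique largest minimizer, which is fixed by every semilinear bijection preserving $f$.
\end{itemize}

\paragraph{Standing assumptions.} The numbers $b\in(0,1]$ and $\rho\in(0,1)$ are fixed, $\eta=bm$ is an integer, $n=\eta\ell$ and $\kappa=\kappa_b$. The gap $\epsilon>0$ is sufficiently small in terms of $b,\rho$, and $m$ is sufficiently large in terms of $b,\rho,\epsilon$. The prime power $q$ and the number of blocks $\ell\ge1$ are arbitrary and may depend on $m$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $b,\rho$. The symbol $o(\cdot)$ refers to $m\to\infty$ and is uniform in $q$ and $\ell$. \emph{With high probability} means with probability at least $1-q^{-\Omega(\epsilon mn)}$.

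\begin{de}[Supports and Sum-Rank Weight]
For $x\in\F^u$, the \emph{column support} $\Col(x)\le\F$ is the $\K$-span of the entries of $x$. The \emph{row support} $\Row(x)\le\K^u$ consists of the vectors obtained by applying a $\K$-linear functional $\F\to\K$ to every entry. It is the smallest $\ct$ with $x\in\F\ct$. The two supports have the same dimension, denoted by $\rk(x)$. The \emph{weight} $\wt(x)$ of $x\in(\F^\eta)^\ell=\F^n$ is the sum of the ranks of its blocks. We put $\cb(\omega):=\{x\in\F^n:\wt(x)\le\omega n\}$ and $\cb:=\cb(\rho)$.
\end{de}

\begin{de}[Random Code and List Size]
A \emph{random $\F$-linear code of rate $R\in(0,1)$} is a uniformly random $\F$-subspace $\cc\le\F^n$ of dimension $\lfloor Rn\rfloor$. Its \emph{list size} is
\[L(\cc):=\max_{y\in\F^n}|\cc\cap(y+\cb)|=\max_{y\in\F^n}|(y+\cc)\cap\cb|.\]
\end{de}

The function $\kappa$ is concave and increasing on $[0,1]$, and $t(m+\eta-t)=\kappa(t/\eta)m\eta$. The next two lemmas are standard.

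\begin{lemma}[Counting]\label{lem:count}
Let $0\le t\le u$. There are at most $4q^{t(u-t)}$ subspaces of dimension $t$ in $\K^u$. If $t\le m$, the number of vectors of rank $t$ in $\F^u$ is within a factor $4$ of $q^{t(m+u-t)}$. For $\omega\in[0,1]$ we have $|\cb(\omega)|=q^{(\kappa(\omega)+o(1))mn}$.
\end{lemma}

\begin{lemma}\label{lem:random}
Let $\cc$ be a random $\F$-linear code of rate $R$. It contains $r$ given $\F$-independent vectors with probability at most $q^{-r(1-R)mn}$. It is disjoint from a given nonempty set $\cg\subseteq\F^n\setminus\{0\}$ with probability at most $2q^{(1-R)mn+2m}/|\cg|$.
\end{lemma}

The \emph{additive energy} $E(\ca)$ of a set $\ca$ is the number of solutions of $x_1+x_2=x_3+x_4$ in $\ca$. The following estimate is a form of \cite[Theorem 5]{LBW25} and \cite[Lemma 4.1]{GR17}. We need it uniformly in $q$ and $\ell$, and we give a direct proof.

\begin{lemma}\label{lem:energy}
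There is $\beta=\beta(b,\rho)>0$ such that $E(\cb)\le|\cb|^3q^{-\beta mn}$.
\end{lemma}

\begin{lemma}[Almost Invariant Subspaces]\label{lem:folner}
Let $\delta\in(0,1)$ and $g\ge1$, and let $m$ be large in terms of $\delta,g$. For every set $\Xi\subseteq\F$ of at most $g$ elements and every integer $t\ge0$, there are $\K$-subspaces $\cw\le\cw^+\le\F$ with
\[\Xi\cdot\cw\subseteq\cw^+,\qquad\dim\cw\ge\min\{t,m\},\qquad\dim\cw^+\le t+\delta m.\]
\end{lemma}

\section{Frames, Pencils and Their Properties}\label{sec:tools}
Frames are used for the upper bound. A frame is a set of points on which several Frobenius conjugates of the coordinates behave like independent variables. For $p=(p_1,\ldots,p_r)\in\F^r$ we put $p_0:=1$.

\begin{de}[Frame]
A set $\ci\subseteq\F^r$ of $(r+1)^s$ points is an \emph{$s$-frame} if there are integers $j_1,\ldots,j_s\ge0$ such that the functions
\begin{equation}\label{eq:mon}
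p\longmapsto\prod_{i=1}^sp_{a_i}^{\,q^{j_i}},\qquad(a_1,\ldots,a_s)\in[0:r]^s,
\end{equation}
form a basis of the space of all functions $\ci\to\F$.
\end{de}

For example, if $q=2$ and $r=1$, then any $2^s$ points form an $s$-frame, with $j_i=i-1$. In general a large set contains many frames after we pass to a suitable affine subspace.

\begin{lemma}[Existence of Frames]\label{lem:frame}
Let $r',s,k$ be positive integers, let $\ca$ be an affine $\F$-space of dimension $r'$, and let $\cp\subseteq\ca$ have more than $(32k^2q^{r'^4s})^{r'}$ elements. Then there are $r\in[1:r']$, an injective affine map $\phi:\F^r\to\ca$, and a sequence of $2k(r+1)^s$ points of $\phi^{-1}(\cp)$, not necessarily distinct, such that any $2(r+1)^s$ terms of the sequence contain an $s$-frame.
\end{lemma}

Pencils are used for the lower bounds. From now on we put
\[A:=\lceil4/(b\rho)\rceil.\]

\begin{de}[Pencil]
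A \emph{$(D,L)$-pencil} consists of an $\F$-subspace $\Lambda\le\F^D$, an $\F$-linear map $\iota:\Lambda\to\F^D$, nonzero vectors $v_1,\ldots,v_L\in\K^D$ and distinct scalars $\alpha_1,\ldots,\alpha_L\in\F$ such that:
\begin{itemize}
\item[(P1)] $\iota(x)\cdot v_i=\alpha_i\,(x\cdot v_i)$ for all $x\in\Lambda$ and all $i\in[1:L]$;
\item[(P2)] $\dim\big((\Lambda+\F\cn)/\F\cn\big)\ge(1-1/A)(D-\dim\cn)$ for all $\cn\le\K^D$.
\end{itemize}
\end{de}

A $(D,L)$-pencil will produce a list of size $L$ at a gap of order $1/D$. We therefore want $L$ to be much larger than $D$.

\begin{lemma}[Existence of Pencils]\label{lem:pencil}
\leavevmode
\begin{enumerate}
\item If $s\ge1$ and $m$ is large in terms of $A,s$, there is a $(D,q^s)$-pencil with $D\le2^{As}$.
\item If $s\ge2$ and $As$ divides $m$, there is a $(D,q^{As}-1)$-pencil with $D\le As\,q^{(A-1)s+1}$.
\end{enumerate}
\end{lemma}

\section{Main Results}\label{sec:main}
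The standing assumptions of Section~\ref{sec:pre} apply to all statements below. The \emph{critical error fraction} is
\[\rho_b:=1\quad\text{if }b\le\tfrac12,\qquad\qquad\rho_b:=\frac{1-\sqrt{2b-1}}{2b}\quad\text{if }\tfrac12<b\le1.\]

\begin{theorem}[List Size near Capacity]\label{th:main}
Suppose that $\rho<\rho_b$, or that $\ell=1$ and $\rho<1/b-1$. There are constants $C_1,C_2>0$, depending only on $b$ and $\rho$, such that a random $\F_{q^m}$-linear code $\cc$ of rate $1-\kappa_b(\rho)-\epsilon$ satisfies with high probability
\[(1/\epsilon)^{C_1\log q}\le L(\cc)\le(1/\epsilon)^{C_2\log q}.\]
\end{theorem}

\begin{theorem}[Failure of the Bound $O(1/\epsilon)$]\label{th:lower}
Let $b\in(0,1]$ and $\rho\in(0,1)$ be arbitrary, and let $\cc$ be a random $\F_{q^m}$-linear code of rate $1-\kappa_b(\rho)-\epsilon$.
\begin{enumerate}
\item There is $\theta=\theta(\rho)>0$ such that $L(\cc)\ge q^{\lfloor\log_2(\theta/\epsilon)/A\rfloor}$ with high probability. This bound is superlinear in $1/\epsilon$ when $q>2^A$.
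\item Let $q$ be any fixed prime power, and let $\epsilon$ be small in terms of $q,b,\rho$. There is a positive integer $m'=m'(q,b,\rho,\epsilon)$ such that, if $m'$ divides $m$, then $L(\cc)\ge(1/\epsilon)^{1+1/A}$ with high probability.
\end{enumerate}
\end{theorem}

\begin{theorem}[Beyond the Critical Error Fraction]\label{th:beyond}
Let $b>1/2$ and $\rho\ge\rho_b$, and put $R^*:=1-\kappa_b(\rho)-b(\rho-\rho_b)^2$. A random $\F_{q^m}$-linear code $\cc$ of rate $R$ satisfies the following with high probability.
\begin{enumerate}
\item If $0<R\le R^*-\epsilon$, then $L(\cc)\le q^{O(\epsilon^{-1}\log(1/\epsilon))}$.
\item If $\rho>\rho_b$, $\ell\ge4/\epsilon$ and $\max\{R^*,0\}+\epsilon\le R\le1-\kappa_b(\rho)-\epsilon$, then $q^{\Omega(\epsilon m)}\le L(\cc)\le q^{O(m/\epsilon)}$.
\end{enumerate}
\end{theorem}

We begin with the lower bounds. The list will lie on a single $\F$-line, spanned by a codeword whose weight is slightly larger than $\rho n$.

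\begin{proof}[Proof of Theorem~\ref{th:lower}]
Put $\sigma:=\min\{\rho,1-\rho\}/4$ and $\theta:=(1-\rho)\sigma/3$. We show that if a $(D,L)$-pencil with $D\le\theta/\epsilon$ exists, then $L(\cc)\ge L$ with high probability. Let $t:=\lfloor\sigma\eta/D\rfloor$ and $d:=\lfloor\rho\eta\rfloor+t$. For large $m$,
\[tD\le d/3,\qquad m/A\le d/3,\qquad d\le(1+\rho)\eta/2.\]
Call a $d$-dimensional $\K$-subspace $\cv\le\F$ \emph{rich} if $\Lambda^t\cap\cv^{tD}$ contains a vector of rank $tD$.

\emph{Step 1: at least half of all $\cv$ are rich.} Let $h:=\dim\Lambda$. For every $\cv$, the $\K$-space $\Lambda^t\cap\cv^{tD}$ has dimension at least $H:=thm-tD(m-d)$.

Let $\cn\le(\K^D)^t$ have codimension $f$. Let $\cn_i\le\K^D$ consist of the $i$-th components of those elements of $\cn$ whose first $i-1$ components vanish. Then $\sum_i\dim\cn_i=\dim\cn$, and the same construction applied to $\F\cn$ gives $\F\cn_i$. By (P2),
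\[\dim(\Lambda^t\cap\F\cn)\le\sum_{i=1}^t\dim(\Lambda\cap\F\cn_i)\le th-(1-1/A)f.\]
Summing over row supports, we see that $\Lambda^t$ has at most $4q^{fd/3}q^{m(th-f+f/A)}$ vectors of rank $tD-f$. For uniformly random $\cv$, each of them lies in $\cv^{tD}$ with probability at most $q^{-(tD-f)(m-d)}$. So the expected number of vectors of rank less than $tD$ in $\Lambda^t\cap\cv^{tD}$ is at most
\[q^H\sum_{f\ge1}4q^{f(d/3+m/A-d)}\le q^H\sum_{f\ge1}4q^{-fd/3}<q^H/2.\]
By Markov's inequality, this number is less than $q^H$ for at least half of all $\cv$. These $\cv$ are rich.

\emph{Step 2: a map with many eigenvalues.} Let $\cv$ be rich, with witness $(x_1,\ldots,x_t)\in\Lambda^t$. The $tD$ entries of the witness are $\K$-independent. Hence there is a $\K$-linear map $Y_\cv:\cv\to\F$ that sends each entry of each $x_k$ to the corresponding entry of $\iota(x_k)$. By (P1), $Y_\cv(x_k\cdot v_i)=\alpha_i(x_k\cdot v_i)$. For fixed $i$ the $t$ elements $x_k\cdot v_i$ are $\K$-independent, because $v_i\ne0$. Thus the map $z\mapsto Y_\cv(z)-\alpha_iz$ on $\cv$ has rank at most $d-t\le\rho\eta$.

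\emph{Step 3: the list.} Let $\cg$ be the set of words in which every block has a rich column support. All $d$-dimensional spaces occur equally often as column supports, so $|\cg|\ge8^{-\ell}q^{\kappa(d/\eta)mn}$. Since $\kappa'\ge1-\rho$ on $[0,(1+\rho)/2]$,
\[\kappa(d/\eta)\ge\kappa(\rho)+(1-\rho)\sigma/D-o(1)\ge\kappa(\rho)+3\epsilon-o(1).\]
By Lemma~\ref{lem:random}, $\cc$ contains some $c\in\cg$ with high probability. Define $y$ by applying to the entries of each block of $c$ the map $Y_\cv$ of its column support $\cv$. By Step 2, $y-\alpha_ic\in\cb$ for all $i$. Hence $L(\cc)\ge L$.

Part 1 now follows from Lemma~\ref{lem:pencil}.1 with $s=\lfloor\log_2(\theta/\epsilon)/A\rfloor$. For part 2, take the largest $s$ with $As\,q^{(A-1)s+1}\le\theta/\epsilon$, put $m':=As$, and use Lemma~\ref{lem:pencil}.2. We have $s\le\log_2(1/\epsilon)$, and maximality gives $q^{(A-1)s}>\theta/(\epsilon A(s+1)q^A)$. Since $A/(A-1)>1+1/A$, it follows that $q^{As}-1\ge(1/\epsilon)^{1+1/A}$ for small $\epsilon$.
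\end{proof}

We turn to the upper bounds. Let $L_r(\cc)$ be the largest number of points of $\cb$ in an affine $\F$-subspace of dimension at most $r$ that lies in a coset of $\cc$. At a polynomial cost, it suffices to bound $L_r(\cc)$ for one constant $r$.

\begin{lemma}[Reduction to Bounded Dimension]\label{lem:reduce}
There is an integer $r_0=r_0(b,\rho)$ such that a random $\F$-linear code $\cc$ of rate $R\le1-\kappa(\rho)-\epsilon$ satisfies with high probability
\[L(\cc)\le q^{m\lceil2/\epsilon\rceil}\qquad\text{and}\qquad L(\cc)\le(\lceil2/\epsilon\rceil+r_0)^{r_0}L_{r_0}(\cc).\]
\end{lemma}

\begin{proof}
Put $N_0:=\lceil2/\epsilon\rceil$, $\tau:=\lceil3/\beta\rceil$ and $r_0:=4\tau$, with $\beta$ from Lemma~\ref{lem:energy}. We exclude two events.

The first event is that some coset of $\cc$ contains $N_0$ vectors of $\cb$ that are $\F$-independent. Their differences give $N_0-1$ independent codewords. As in \cite{ZP81}, the probability is at most $|\cb|^{N_0}q^{-(N_0-1)(1-R)mn}\le q^{-(1-o(1))mn}$. Outside this event the first bound holds.

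The second event is that some coset contains vectors $e_1,\ldots,e_N\in\cb$, with $N\le N_0+\tau$, such that their span has dimension $N-\tau$ and any $r_0$ or fewer of them are independent. The linear relations among such vectors form the row space of a matrix $G\in\F^{\tau\times N}$ of rank $\tau$. Every nonzero relation has more than $4\tau$ nonzero coefficients. So deleting at most $3\tau$ columns does not lower the rank, and $G$ contains four invertible $\tau\times\tau$ submatrices $G_1,\ldots,G_4$ on disjoint sets of columns.

Fix $G$ and the $N-4\tau$ vectors outside these columns. The relations then read $x_1+x_2+x_3+x_4=z$, with $z$ fixed and $x_i\in G_i\cb^\tau\subseteq(\F^n)^\tau$. By Fourier inversion and H\"older's inequality, the number of solutions is at most $\prod_iE(G_i\cb^\tau)^{1/4}=E(\cb)^\tau$. Hence each $G$ admits at most $|\cb|^{N-\tau}q^{-3mn}$ tuples. The differences of such a tuple span a space of dimension at least $N-\tau-1$, and there are $q^{o(mn)}$ choices for $N$ and $G$. By Lemma~\ref{lem:random}, the second event has probability at most $q^{-(2-o(1))mn}$.

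Suppose that a coset contains more than $(N_0+\tau)^{r_0}L_{r_0}(\cc)$ points of $\cb$. Choose $N_0+\tau$ of them in turn, each outside the linear span of every set of at most $r_0$ earlier ones. This is possible because there are at most $(N_0+\tau)^{r_0}$ such spans, and each contains at most $L_{r_0}(\cc)$ of the points. If the first event does not occur, the chosen vectors satisfy more than $\tau$ independent relations. Some initial segment then satisfies exactly $\tau$, so the second event occurs.
\end{proof}

The next lemma is the core of the argument. Its logarithmic dependence on $\mu$ is what makes the list size polynomial. We write $\E$ for the average over the points $p$ of a frame.

\begin{lemma}[Rigidity Lemma]\label{lem:rigid}
Let $\ci\subseteq\F^r$ be an $s$-frame and let $\mu\in(0,1]$. Let $\ct_p\le\K^u$, $p\in\ci$, be subspaces of average dimension $v$ such that
\begin{equation}\label{eq:spread}
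\E\dim\big((\cn+\ct_p)/\ct_p\big)\ge\mu\dim\cn\qquad\text{for all }\cn\le\K^u.
\end{equation}
Then the $\F$-space
\[\ch:=\Big\{(x_0,\ldots,x_r)\in(\F^u)^{r+1}:\ \sum_{a=0}^rp_ax_a\in\F\ct_p\text{ for all }p\in\ci\Big\}\]
has dimension at most $2(r+1)^2\lceil\log_2(2/\mu)\rceil\,v/s$.
\end{lemma}

\begin{proof}
For $t\in[0:s]$, let $\Phi_t$ be the span of the functions $p\mapsto\prod_{i\le t}p_{a_i}^{\,q^{j_i}}$ on $\ci$, with $j_1,\ldots,j_s$ as in \eqref{eq:mon}. For an $\F$-subspace $\cn\le\F^u$, let $\Phi_t\cn$ be the subspace of $\bigoplus_{p\in\ci}\F^u/\F\ct_p$ spanned by the elements
\[fx:=\big(f(p)x+\F\ct_p\big)_{p\in\ci},\qquad f\in\Phi_t,\ x\in\cn.\]
Put $d_t(\cn):=(r+1)^{-t}\dim(\Phi_t\cn)$. Clearly $d_t(\cn)\le\dim\cn$ and $d_t(\cn+\cn')\le d_t(\cn)+d_t(\cn')$.

\emph{Step 1: lower bounds for $d_s$.} Since $\Phi_s$ contains all functions on $\ci$, we have $d_s(\cn)=\E\dim((\cn+\F\ct_p)/\F\ct_p)$. The function $d_s(\cn)-\mu\dim\cn$ is thus submodular and invariant under Frobenius. By (F2) and (F1), it has a minimizer spanned by vectors of $\K^u$, so it is nonnegative by \eqref{eq:spread}. Consequently,
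\begin{equation}\label{eq:ds}
d_s(\cn)\ge\mu\dim\cn\quad\text{and}\quad d_s(\cn)\ge\dim\cn-v\qquad\text{for all }\cn\le\F^u.
\end{equation}

\emph{Step 2: the effect of one conjugate.} Fix $t<s$ and put $Q:=q^{j_{t+1}}$. Let $\ch'$ be the image of $\ch$ under the coordinatewise $Q$-th power. It has the same dimension as $\ch$, and its elements satisfy $\sum_ap_a^Qx_a\in\F\ct_p$ for all $p$. Let $\cg_a(\cn)$ be the projection of $\ch'\cap\cn^{r+1}$ to the component with index $a$. Consider the surjection
\[(\Phi_t\cn)^{r+1}\longrightarrow\Phi_{t+1}\cn,\qquad(\xi_0,\ldots,\xi_r)\longmapsto\Big(\sum_ap_a^Q\,\xi_a(p)\Big)_{p\in\ci}.\]
Its kernel contains $(fx_0,\ldots,fx_r)$ for all $f\in\Phi_t$ and all $(x_0,\ldots,x_r)\in\ch'\cap\cn^{r+1}$. So the projection of the kernel to the component with index $a$ contains $\Phi_t\cg_a(\cn)$, and
\begin{equation}\label{eq:drop}
d_{t+1}(\cn)\le d_t(\cn)-\frac{d_t(\cg_a(\cn))}{r+1}\qquad\text{for all }a\in[0:r].
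\end{equation}
In particular $d_t\ge d_s$, so \eqref{eq:ds} holds for every $d_t$.

\emph{Step 3: the potential.} Put $I:=\lceil\log_2(2/\mu)\rceil$ and $\mu_i:=2^{i-I}$ for $i\in[0:I]$. Define
\[\Psi_t(i):=\max_{\cn\le\F^u}\big(\dim\cn-d_t(\cn)/\mu_i\big).\]
By \eqref{eq:ds} and $\mu_i\le1$, we have $0\le\Psi_t(i)\le v$. Fix $t<s$ and choose a maximizer $\cn_i$ for each $i$. We may take $\cn_0=0$, because $\mu_0\le\mu$. We may take $\cn_I=\F^u$, because $\mu_I=1$ and $d_t(\F^u)\le d_t(\cn)+u-\dim\cn$. With $\ch'$ as in Step 2, put $h_i:=\dim(\ch'\cap\cn_i^{r+1})$. Then $h_0=0$ and $h_I=\dim\ch$.

Let $i\in[1:I]$. On $\ch'\cap\cn_i^{r+1}$, reduction of all components modulo $\cn_{i-1}$ has a kernel of dimension at most $h_{i-1}$. So for some $a$, the space $\cg:=\cg_a(\cn_i)$ satisfies $\dim((\cg+\cn_{i-1})/\cn_{i-1})\ge(h_i-h_{i-1})/(r+1)$. Subadditivity and the choice of $\cn_{i-1}$ give
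\[d_t(\cg)\ge d_t(\cg+\cn_{i-1})-d_t(\cn_{i-1})\ge\mu_{i-1}\,\frac{h_i-h_{i-1}}{r+1}.\]
Using $\cn_i$ in the definition of $\Psi_{t+1}(i)$ and applying \eqref{eq:drop}, we obtain
\[\Psi_{t+1}(i)\ge\Psi_t(i)+\frac{h_i-h_{i-1}}{2(r+1)^2}.\]
Summing over $i\in[1:I]$ and then over $t\in[0:s-1]$ yields $s\dim\ch/(2(r+1)^2)\le Iv$.
\end{proof}

We use rigidity to count, within one block, the possible directions of an affine space that contains a frame of low-rank words. For $\gamma\in(0,1)$ and $\omega\in[0,1]$, put
\[g_\gamma(\omega):=\max\big\{\kappa(\omega),\ \min\{1,(2b+\gamma)\omega\}\big\}.\]
This function is nondecreasing and $3$-Lipschitz.

\begin{lemma}[Counting in One Block]\label{lem:block}
Let $r\ge1$, $\gamma,\delta\in(0,1)$ and $s\ge2(r+1)^2\lceil\log_2(2/\delta^2)\rceil/\gamma$. Let $m$ be large in terms of $b,r,s,\delta$. Fix an $s$-frame $\ci\subseteq\F^r$ and $w\in[0:\eta]$. The number of tuples $(c_1,\ldots,c_r)\in(\F^\eta)^r$ for which some $c_0\in\F^\eta$ satisfies
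\[\rk\Big(\sum_{a=0}^rp_ac_a\Big)\le w\qquad\text{for all }p\in\ci\]
is at most $q^{r(g_\gamma(w/\eta)+7\delta)m\eta}$.
\end{lemma}

\begin{proof}
Put $\omega:=w/\eta+\delta$. If $\omega>1$, then $g_\gamma(w/\eta)\ge w/\eta>1-\delta$, and the trivial bound $q^{rm\eta}$ suffices. So let $\omega\le1$. Given $c_0,\ldots,c_r$ as in the statement, put $e_p:=\sum_ap_ac_a$ and $\cs_p:=\Row(e_p)$.

\emph{Step 1: removing the common part.} For $\cu\le\K^\eta$ let $\Delta_p(\cu):=\dim((\cu+\cs_p)/\cs_p)$. Choose $\cu$ to maximize
\[\delta^2\dim\cu-\E\min\{\Delta_p(\cu),\delta\eta\}.\]
Call $p$ \emph{good} if $\Delta_p(\cu)<\delta\eta$. Comparison with the zero space shows that at most a fraction $\delta$ of the points are not good. Let $x:=\dim\cu$ and $u:=\eta-x$. Fix a surjection $\pi:\K^\eta\to\K^u$ with kernel $\cu$, depending only on $\cu$, and extend it $\F$-linearly. Put
\[\ct_p:=\pi(\cs_p)=\Row(\pi e_p)\quad\text{for good }p,\qquad\ct_p:=\K^u\quad\text{otherwise}.\]
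For good $p$ we have $\dim\ct_p=\dim\cs_p+\Delta_p(\cu)-x\le v_0:=\omega\eta-x$. In particular $v_0\ge0$, and $\E\dim\ct_p\le v_0+\delta\eta$.

Let $\cn\le\K^u$ and replace $\cu$ by $\pi^{-1}(\cn)$. The quantity $\min\{\Delta_p,\delta\eta\}$ grows by at most $\dim((\cn+\ct_p)/\ct_p)$ if $p$ is good, and is unchanged otherwise. The choice of $\cu$ therefore gives \eqref{eq:spread} with $\mu=\delta^2$. By Lemma~\ref{lem:rigid}, the tuple $(\pi c_0,\ldots,\pi c_r)$ lies in an $\F$-space $\ch$ that is determined by the family $(\ct_p)$ and has dimension at most $\gamma(v_0+\delta\eta)$.

\emph{Step 2: describing all the $\ct_p$ at once.} Apply Lemma~\ref{lem:folner} to the set $\Xi$ of coordinates of the points of $\ci$, with $t:=\lfloor v_0\rfloor+|\ci|$. We fix the resulting spaces $\cw\le\cw^+$ once for each value of $x$. Let $\Tr:\F\to\K$ be the trace, and let $\cw^\perp$ be the orthogonal complement of $\cw$ for the trace form.

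For good $p$, the number of $\lambda\in\F^*$ with $\lambda\Col(\pi e_p)\cap\cw^\perp\ne0$ is less than $q^{m-|\ci|}$. Indeed, each such $\lambda$ is a quotient of a nonzero element of $\cw^\perp$ by one of $\Col(\pi e_p)$. Hence some $\lambda\in\F^*$ makes all these intersections zero. The maps $z\mapsto\Tr(\zeta\lambda z)$, $\zeta\in\cw$, then restrict to all $\K$-linear functionals on $\Col(\pi e_p)$. With the trace applied entrywise, we get
\[\ct_p=\Big\{\sum_{a=0}^r\Tr\big((p_a\zeta)\,\lambda\,\pi c_a\big):\zeta\in\cw\Big\}\qquad\text{for good }p.\]
Since $p_a\zeta\in\cw^+$, the family $(\ct_p)$ is determined by the set of good points and by the $r+1$ $\K$-linear maps $\cw^+\to\K^u$ given by $\zeta\mapsto\Tr(\zeta\lambda\,\pi c_a)$.

\emph{Step 3: the count.} Fix $x$. We choose in turn $\cu$, the good points, the $r+1$ linear maps, an element of $\ch$, and the preimages $c_1,\ldots,c_r$ under $\pi$. The number of possibilities is at most
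\[4q^{xu}\cdot2^{|\ci|}\cdot q^{(r+1)u(v_0+|\ci|+\delta m)}\cdot q^{\gamma(v_0+\delta\eta)m}\cdot q^{rxm}.\]
Put $\xi:=x/\eta\in[0,\omega]$. As $r+1\le2r$, the logarithm of this number to base $q$, divided by $rm\eta$, is at most
\[\kappa(\xi)+2b(1-\xi)(\omega-\xi)+\gamma(\omega-\xi)+3\delta+o(1).\]
The coefficient of $\xi^2$ is $b>0$, so the maximum is attained at $\xi=0$ or $\xi=\omega$. The expression is therefore at most
\[\max\{(2b+\gamma)\omega,\kappa(\omega)\}+3\delta+o(1)\le\max\{(2b+\gamma)w/\eta,\kappa(w/\eta)\}+6\delta+o(1).\]
Summing over $x$ and comparing with the trivial bound $q^{rm\eta}$ proves the lemma.
\end{proof}

The words of a list may distribute their weight differently over the blocks. We handle this by using a different frame in each block.

\begin{lemma}[Lists of Bounded Dimension]\label{lem:flat}
Let $\gamma\in(0,1)$ depend only on $b,\rho,\epsilon$. Let $\Gamma$ be such that $\frac1\ell\sum_{j=1}^\ell g_\gamma(\omega_j)\le\Gamma$ whenever $\omega_1,\ldots,\omega_\ell\in[0,1]$ have mean at most $\rho$. Then a random $\F$-linear code $\cc$ of rate $R\le1-\Gamma-\epsilon/2$ satisfies $L_{r_0}(\cc)\le q^{O(\gamma^{-1}\log(1/\epsilon))}$ with high probability.
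\end{lemma}

\begin{proof}
Put $\delta:=\epsilon/40$, $k:=\lceil1/\delta\rceil$ and $s:=\big\lceil2(r_0+1)^2\lceil\log_2(2/\delta^2)\rceil/\gamma\big\rceil$. The number $L_0:=(32k^2q^{r_0^4s})^{r_0}$ is at most $q^{O(\gamma^{-1}\log(1/\epsilon))}$.

Suppose that $L_{r_0}(\cc)>L_0$. Lemma~\ref{lem:frame} gives $r\in[1:r_0]$, a word $c_0$, independent codewords $c_1,\ldots,c_r$, and a sequence of $2kM$ points $p\in\F^r$, where $M:=(r+1)^s$. Every term satisfies $\sum_ap_ac_a\in\cb$, and any $2M$ terms contain an $s$-frame.

Let $\omega_j\eta$ be the mean rank of the $j$-th block of these $2kM$ words. The $\omega_j$ have mean at most $\rho$. Let $w_j$ be the $2M$-th smallest of the ranks in block $j$. Then $(1-1/k)w_j\le\omega_j\eta$, so $w_j/\eta\le\omega_j+\delta$. Moreover, the sequence contains an $s$-frame $\ci_j$ on which the $j$-th block has rank at most $w_j$.

There are $q^{o(mn)}$ choices for $r$, the sequence, and all the $w_j$ and $\ci_j$. For each choice, Lemma~\ref{lem:block}, applied to every block, bounds the number of possible tuples $(c_1,\ldots,c_r)$ by
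\[\prod_{j=1}^\ell q^{r(g_\gamma(\omega_j)+10\delta)m\eta}\le q^{r(\Gamma+\epsilon/4)mn}.\]
By Lemma~\ref{lem:random}, the probability that $\cc$ contains one of these independent tuples is at most $q^{-(\epsilon/4-o(1))mn}$.
\end{proof}

It remains to find $\Gamma$. The tangent to $\kappa$ at a point $\xi\in[0,1]$ is the nondecreasing affine function $T_\xi(\omega):=\kappa(\omega)+b(\omega-\xi)^2$. It satisfies $T_\xi\ge\kappa$, $T_\xi(0)\ge0$ and
\begin{equation}\label{eq:tangent}
T_\xi\Big(\frac1{2b}\Big)=1+\frac{(1-2b\xi)^2-(2b-1)}{4b}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The lower bound is Theorem~\ref{th:lower}.1. For the upper bound, first let $\rho<\rho_b$. By \eqref{eq:tangent}, $T_\rho(1/(2b))>1$. Hence $T_\rho(1/(2b+\gamma))\ge1$ for some $\gamma=\gamma(b,\rho)\in(0,1)$. It follows that $T_\rho(\omega)\ge\min\{1,(2b+\gamma)\omega\}$ for all $\omega\ge0$, so $g_\gamma\le T_\rho$. We may therefore take $\Gamma=T_\rho(\rho)=\kappa(\rho)$ in Lemma~\ref{lem:flat}.

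If $\ell=1$ and $\rho<1/b-1$, then $2b\rho<\kappa(\rho)$. So $g_\gamma(\rho)=\kappa(\rho)$ for some $\gamma=\gamma(b,\rho)$, and again we may take $\Gamma=\kappa(\rho)$.

In both cases, Lemmas~\ref{lem:reduce} and~\ref{lem:flat} give with high probability
\[L(\cc)\le(1/\epsilon)^{O(1)}\,q^{O(\log(1/\epsilon))}=(1/\epsilon)^{O(\log q)}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:beyond}]
Write $T:=T_{\rho_b}$. Then $R^*=1-T(\rho)$, and $T(1/(2b))=1$ by \eqref{eq:tangent}.

1. We have $T(\omega)\ge\min\{1,2b\omega\}$, so $g_\gamma\le T+\gamma$ on $[0,1]$. Apply Lemma~\ref{lem:flat} with $\gamma=\epsilon/2$ and $\Gamma=T(\rho)+\epsilon/2$, and then Lemma~\ref{lem:reduce}.

2. The upper bound is contained in Lemma~\ref{lem:reduce}. For the lower bound, write
\[\min\{\rho,1/(2b)\}=(1-\nu)\rho_b+\nu/(2b),\qquad\nu\in(0,1].\]
Since $T$ is affine, $\max\{R^*,0\}=(1-\nu)(1-\kappa(\rho_b))$. As $\epsilon$ is small and $\ell\ge4/\epsilon$, there is an integer $\ell_1\ge1$ with $\nu-\epsilon/2\le\ell_1/\ell\le\nu-\epsilon/4$. Consider the nonzero words that are arbitrary in the first $\ell_1$ blocks and have rank $\lfloor\rho_b\eta\rfloor$ in every other block. There are at least $q^{(1-R+\epsilon/2-o(1))mn}$ of them. By Lemma~\ref{lem:random}, $\cc$ contains such a word $c$ with high probability.

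Let $\F=\K(\alpha)$, and let $\cp_i$ be the $\K$-span of $1,\alpha,\ldots,\alpha^{i-1}$. Put $h:=\lceil m/2\rceil$ and $t:=\lfloor\epsilon m\sqrt{2b-1}/8\rfloor-1$. Write $c=c'+\alpha^hc''$, where $c'$ and $c''$ have entries in $\cp_h$ in the first $\ell_1$ blocks and $c'$ vanishes in the other blocks. Every $f\in\cp_t$ differs from $\alpha^h$, and
\[c'+\frac{f}{\alpha^h-f}\,c=\frac{\alpha^h}{\alpha^h-f}\,(c'+fc'').\]
In the first $\ell_1$ blocks, $c'+fc''$ has entries in $\cp_{h+t}$. In the other blocks it is a scalar multiple of $c$. Its weight is therefore at most
\[\ell_1(h+t)+(\ell-\ell_1)\rho_b\eta\le\rho n-\frac\epsilon4\Big(\frac1{2b}-\rho_b\Big)n+\ell(t+1)\le\rho n.\]
Distinct $f$ give distinct points of the coset $c'+\cc$. Hence $L(\cc)\ge q^t=q^{\Omega(\epsilon m)}$.
\end{proof}

\section{Conclusions and Outlook}\label{sec:out}
For large blocks of a fixed ratio $b$ and for $\rho<\rho_b$, random $\F_{q^m}$-linear sum-rank metric codes approach capacity with list size $(1/\epsilon)^{\Theta(\log q)}$. In this range, linearity over the extension field raises the exponent of the list size but causes no dependence on $m$. For $\rho>\rho_b$ and many blocks, these codes have bounded lists only up to the smaller rate $\max\{R^*,0\}$.

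Several questions remain open. The constants $C_1$ and $C_2$ in Theorem~\ref{th:main} are far apart, and we do not know the exact exponent. For $q=2$ and prime $m$, our lower bounds do not exclude list size $O(1/\epsilon)$. At $\rho=\rho_b$ we prove only the bound of Theorem~\ref{th:beyond}.1, which is not polynomial. Finally, our lower bounds concern random codes. They use codewords of small weight, which a code meeting the Singleton bound need not contain, so algebraic $\F_{q^m}$-linear codes might do better.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
We have $\prod_{i\ge1}(1-q^{-i})>1/4$. Hence the number of $t$-dimensional $\ct\le\K^u$ lies between $q^{t(u-t)}$ and $4q^{t(u-t)}$. For $t\le m$, the same inequality shows that more than a quarter of the $q^{tm}$ vectors of $\F\ct$ have row support exactly $\ct$. This proves the first two claims. Summing over the ranks of the blocks and using concavity gives $|\cb(\omega)|\le(4(\eta+1))^\ell q^{\kappa(\omega)mn}$. The words with rank $\lfloor\omega\eta\rfloor$ in every block give the lower bound.
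\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Let $Q:=q^m$ and $k:=\lfloor Rn\rfloor$. Both claims are trivial if $k=0$. The first probability is $\prod_{i<r}(Q^k-Q^i)/(Q^n-Q^i)\le Q^{-r(n-k)}$. The set $\cg$ meets at least $|\cg|/Q$ one-dimensional subspaces, and each lies in $\cc$ with probability at least $Q^{k-n}/2$. By the product formula, these events are pairwise negatively correlated. So the number of them that occur has variance at most its mean, and Chebyshev's inequality gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Let $X_1,X_2$ be independent and uniform in $\cb$. It suffices to show that $\Pr[X_1+X_2\in y+\cb]\le q^{-\Omega(mn)}$ for every $y$. Since $\kappa(\rho)>\rho$, we can fix $\sigma\in(0,\rho/2)$ with $\rho+\kappa(2\sigma)<\kappa(\rho)$. Let $\ct_{ij}$ be the row support of the $j$-th block of $X_i$, and put $t_j:=\dim(\ct_{1j}+\ct_{2j})$.

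By Lemma~\ref{lem:count}, $\wt(X_1)\ge(\rho-\sigma)n$ except with probability $q^{-\Omega(mn)}$. If $\sum_jt_j\le\wt(X_1)+2\sigma n$, then $X_2\in\prod_j\F\ct_{1j}+\cb(2\sigma)$. Given $X_1$, this set has at most $q^{(\rho+\kappa(2\sigma)+o(1))mn}$ elements. Hence $\sum_jt_j\ge(\rho+\sigma)n$ except with probability $q^{-\Omega(mn)}$.

Condition on supports $\ct_{ij}$ with this property. The $2\ell$ blocks are then independent, and each is uniform on at least a quarter of $\F\ct_{ij}$. So the conditional probability is at most $16^\ell\Pr[Z-y\in\cb]$, where $Z$ is uniform in $\prod_j\F(\ct_{1j}+\ct_{2j})$. Block $j$ of $Z-y$ is uniform on a suitable set of $t_j$ coordinates, and deleting the other coordinates does not increase its rank. Let $w_j\le t_j$ satisfy $\sum_jw_j\le\rho n$. The restricted blocks have ranks $w_1,\ldots,w_\ell$ with probability at most
\[4^\ell q^{-\sum_j(m-w_j)(t_j-w_j)}\le4^\ell q^{-\sum_j(t_j-w_j)^2}\le4^\ell q^{-(\sigma n)^2/\ell}=4^\ell q^{-b\sigma^2mn}.\]
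There are at most $(\eta+1)^\ell$ choices of the $w_j$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:folner}]
If $t\ge(1-\delta)m$, take $\cw=\cw^+=\F$. Otherwise, let $\cp_e$ be the $\K$-span of the monomials of degree at most $e$ in the elements of $\Xi$. Since $1\le\dim\cp_e\le(e+1)^g$, some $e$ bounded in terms of $\delta,g$ satisfies $\dim\cp_{e+1}\le(1+\delta/2)\dim\cp_e$. For large $m$ we also have $\dim\cp_{e+1}\le\delta m/2$.

Choose $\zeta_1,\zeta_2,\ldots\in\F^*$ so that the sum $\cw:=\sum_i\zeta_i\cp_e$ is direct, and stop as soon as its dimension is at least $t$. While the current sum $\cu$ has dimension less than $t$, at most $(|\cu|-1)(|\cp_e|-1)<q^m-1$ values are forbidden, so the process can continue. Put $\cw^+:=\sum_i\zeta_i\cp_{e+1}$. Counting the last summand separately gives $\dim\cw^+\le(1+\delta/2)t+\delta m/2\le t+\delta m$.
\end{proof}

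\begin{proof}[Proof of Lemma~\ref{lem:frame}]
We work over the algebraic closure $\overline\F$ and use B\'ezout's inequality \cite[Theorem I.7.7]{Har77}: if a polynomial $f$ does not vanish identically on an irreducible affine variety $X$, then the irreducible components of $X\cap\{f=0\}$ have dimension $\dim X-1$, and their degrees sum to at most $\deg f\cdot\deg X$.

\emph{Step 1: choosing a variety.} Put $\zeta:=1/(32k^2)$ and $T:=q^{r'^4s}/\zeta$. Among the irreducible subvarieties $X$ of the ambient space with $|\cp\cap X|>T^{\dim X}\deg X$, choose one of least dimension. The whole space qualifies and a point does not, so $\dim X\ge1$. Minimality and B\'ezout's inequality give the following.
\begin{itemize}
\item[$(*)$] A polynomial of degree at most $q^{r'^4s}$ that does not vanish identically on $X$ vanishes on less than a fraction $\zeta$ of $\cp\cap X$.
\end{itemize}
In particular, $X$ and $\cp\cap X$ have the same affine span, which is therefore defined over $\F$. Let $r\ge1$ be its dimension, and identify it with $\overline\F^{\,r}$ by an affine map $\phi$ defined over $\F$. The coordinate functions $p_0=1,p_1,\ldots,p_r$ are then linearly independent on $X$.

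\emph{Step 2: choosing the exponents.} Taylor expansion at a smooth point embeds the coordinate ring of $X$ in a power series ring. For $f\ne0$, let $v(f)$ be the lexicographically least exponent vector in its expansion, so that $v(ff')=v(f)+v(f')$. Choose a basis $f_0,\ldots,f_r$ of the span of $p_0,\ldots,p_r$ for which the vectors $v_a:=v(f_a)$ are distinct.

For a nonzero integer vector $v$, let $\ord(v)$ be the largest $e$ such that $q^e$ divides $v$. The set $\mathcal O:=\{\ord(v_a-v_{a'}):a\ne a'\}$ has at most $r^2$ elements. Choose $j_1,\ldots,j_s\in[0:r^4s-1]$ in turn so that the sets $j_i+\mathcal O$ are pairwise disjoint. This is possible because each choice excludes at most $r^4$ values.

For distinct tuples $(a_i)$ and $(a_i')$, the nonzero terms of $\sum_iq^{j_i}(v_{a_i}-v_{a_i'})$ have distinct values of $\ord$, so this sum is nonzero. Thus $v$ takes distinct values on the $M:=(r+1)^s$ products $\prod_if_{a_i}^{\,q^{j_i}}$, and these products are linearly independent. As Frobenius is additive, they lie in the span of the $M$ monomials \eqref{eq:mon}. Hence these monomials are independent on $X$. Their degrees are at most $\sum_iq^{j_i}<q^{r^4s}$.

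\emph{Step 3: sampling.} Associate with each point of $\cp\cap X$ its vector of monomial values in $\F^M$. By $(*)$, a proper subspace of $\F^M$ contains the vectors of less than a fraction $\zeta$ of the points. Draw $2kM$ points independently and uniformly from $\cp\cap X$. If the vectors of $2M$ given terms do not span $\F^M$, then at least $M$ of them lie in the span of their predecessors, which is a proper subspace. This has probability at most $4^M\zeta^M$. There are at most $(\mathrm ek)^{2M}$ sets of $2M$ terms, and $4\mathrm e^2k^2\zeta<1$. So for some sequence, any $2M$ terms contain a basis of $\F^M$, that is, an $s$-frame.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pencil}]
1. We need a linear form of Green's theorem \cite{Gre89}, and we include its short proof. Let $S:=\overline\F[z_0,\ldots,z_s]$, let $J$ be a homogeneous ideal, and let $s,j\ge0$ with $s+j\ge1$. Then all linear forms $\lambda$ in a nonempty Zariski-open set satisfy
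\begin{equation}\label{eq:green}
\dim(S/(J,\lambda))_j\le\frac s{s+j}\dim(S/J)_j.
\end{equation}
This is clear if $s=0$ or $j=0$. Otherwise we use induction on $s+j$. Let $a:=\dim(S/J)_j$. Let $a'$ be the minimum of the left-hand side, which is attained on an open set, and fix $\lambda'\ne0$ attaining it. Then $\dim(S/(J:\lambda'))_{j-1}=a-a'$, and the sequence
\[\big(S/((J:\lambda'),\lambda)\big)_{j-1}\xrightarrow{\ \cdot\lambda'\ }\big(S/(J,\lambda)\big)_j\longrightarrow\big(S/(J,\lambda',\lambda)\big)_j\longrightarrow0\]
is exact. Apply the induction hypothesis to the first term, and to the third term in the polynomial ring $S/(\lambda')$. For general $\lambda$ this gives $(s+j-1)a'\le s(a-a')+(s-1)a'$, which is \eqref{eq:green}.

Now let $j:=(A-1)s$. Identify the forms of degree $j$ over $\F$ with $\F^D$ through their coefficients, where $D=\binom{As}s\le2^{As}$. For $\lambda=\sum_i\lambda_iz_i$, let $\Lambda$ be the space of forms of degree $j$ divisible by $\lambda$. Given $\cn\le\K^D$, apply \eqref{eq:green} to the ideal generated by $\cn$. It shows that the inequality in (P2) holds for $\cn$ whenever a certain minor of the map $x\mapsto\lambda x\bmod\F\cn$ is nonzero. This minor is a nonzero polynomial of degree at most $D$ in $\lambda_0,\ldots,\lambda_s$.

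Multiply these minors over all $\cn$, together with all nonzero $\K$-linear forms in $\lambda_0,\ldots,\lambda_s$. The product has degree at most $Dq^{D^2}+q^{s+1}<q^m$, so it is nonzero at some point of $\F^{s+1}$. For this $\lambda$, (P2) holds and $\lambda_0,\ldots,\lambda_s$ are $\K$-independent. Put $\iota(\lambda x):=z_0x$. For $p\in\{1\}\times\K^s$, let $v_p\ne0$ be the vector of values of the monomials at $p$, and put $\alpha_p:=1/\lambda(p)$. These $q^s$ scalars are distinct, and (P1) holds.

2. Put $g:=As$, so that $\F_{q^g}\subseteq\F$. Write the integers of $[1:q^g-1]$ with $g$ digits in base $q$. Let $\cz$ consist of those with $s-1$ cyclically consecutive zero digits, and put $D:=|\cz|\le gq^{g-s+1}$. The set $\cz$ is closed under rotation of the digits, which is multiplication by $q$ modulo $q^g-1$.

Consider the $\F$-span of the functions $z^e$, $e\in\cz$, on $\F_{q^g}^*$. By (F1) it has a basis of $\K$-valued functions, by which we identify it with $\F^D$. Evaluation at $p\in\F_{q^g}^*$ is then given by a nonzero vector $v_p\in\K^D$. Let $\Lambda$ be spanned by the $z^e$ with $e\in\cz$ and $e-1\in\cz$. With $\iota(x):=x/z$ and $\alpha_p:=1/p$, property (P1) holds.

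Property (P2) says that the submodular function $\dim(\Lambda+\F\cn)-(\dim\cn)/A$ is at least $(1-1/A)D$. This function is invariant under the substitutions $z\mapsto\zeta z$ with $\zeta\in\F_{q^g}^*$. By (F2), it suffices to consider spaces $\cn$ that are invariant under these substitutions. The $z^e$ are distinct characters, so for such a space $\F\cn$ is spanned by the $z^e$ with $e$ in a subset $\cz'\subseteq\cz$. By (F1), $\cz'$ is closed under rotation. The left-hand side of (P2) is then the number of $e\in\cz\setminus\cz'$ with $e-1\in\cz$.

It remains to show that, among the $g$ rotations $e$ of any element of $\cz$, at most $s=g/A$ have $e-1\notin\cz$. Choose $s-1$ consecutive zero digits lying cyclically just above a nonzero digit. In all but $s-1$ rotations these $s$ positions do not wrap around. Subtracting $1$ then leaves the chosen zeros unchanged, so $e-1\in\cz$ unless $e=1$. At most one rotation equals $1$, which completes the proof.
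\end{proof}

\end{document}
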